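# Exact Rate and Attractive Fixed Points of the Guglielmi–Overton Iteration for the Pseudospectral Abscissa, and a Variant That Converges for Every ε

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guglielmi and Overton approximate the ε-pseudospectral abscissa of a matrix $A$ by an iteration on rank-one perturbations, and prove local linear convergence for small ε. We determine the exact local convergence factor for every $\varepsilon>0$. At a fixed point where ε is the smallest singular value of $A-zI$ and is simple, this factor is less than half of their bound. It is less than one exactly when the square of that singular value has positive second derivatives in the horizontal and vertical directions. We prove their conjecture that attractive (asymptotically stable) fixed points give locally rightmost points of the pseudospectrum, with no nondegeneracy assumption. The converse is false, and their monotone algorithm can fail to converge. A safeguarded variant converges to a fixed point for every $A$, every ε and every initial perturbation that increases the spectral abscissa. With nonincreasing steps, it converges linearly to a locally rightmost point for almost all matrices, initial steps and such initial perturbations.

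**Key words.** pseudospectrum, spectral abscissa, rank-one perturbation, fixed point, global convergence

**AMS subject classifications.** 15A18, 65F15, 65K05

## 1. Introduction

The long-time behavior of $\dot x=Ax$ is governed by the spectral abscissa $\alpha(A)$, the largest real part in the spectrum $\Lambda(A)$. If $A\in\mathbb C^{n\times n}$, $n\ge2$, is known only to within ε in the spectral norm, one considers instead the pseudospectrum and its abscissa,
$$\Lambda_\varepsilon(A)=\{z:\sigma_n(A-zI)\le\varepsilon\},\qquad \alpha_\varepsilon(A)=\max\{\operatorname{Re}z:z\in\Lambda_\varepsilon(A)\},$$
where $\sigma_1\ge\dots\ge\sigma_n$ denote singular values. The criss-cross algorithm [BLO03] computes $\alpha_\varepsilon(A)$ using dense factorizations.

For large sparse matrices, Guglielmi and Overton [GO11] proposed an iteration on the set $\mathcal M$ of rank-one matrices of norm one. Their Algorithm PSA0 takes a rightmost eigenvalue $z_k$ of $A+\varepsilon L_k$ and sets
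$$L_{k+1}=yx^*.\tag{1.1}$$
Here $x,y$ are right and left eigenvectors for $z_k$ that are *RP-compatible*: they have unit norm and $y^*x>0$. The algorithm breaks down if $z_k$ is not simple. Their monotone Algorithm PSA1 forms $L_0$ in the same way from a rightmost eigenvalue of $A$. It accepts the step (1.1) whenever the real part increases, and bisects otherwise.

Their main result [GO11, Theorems 5.6 and 5.7] concerns a fixed point whose eigenvalue $\lambda$ satisfies $\sigma_n(A-\lambda I)=\varepsilon$. It gives local linear convergence of PSA0 if
$$r=\frac{4\varrho^2\varepsilon}{\sigma_{n-1}(A-\lambda I)}<1,\qquad \varrho=\frac1{y^*x}.\tag{1.2}$$
This holds near a simple eigenvalue of $A$ for small ε, but $r$ exceeds $10^8$ in some of their successful experiments. They conjecture that attractive fixed points always give locally rightmost points [GO11, section 4]. They also leave open whether PSA1 always converges [GO11, section 6].

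The iteration has since been extended to structured and nonlinear problems [BGN12, MG12] and to the $H_\infty$ norm [GGO13, MO16]. Guglielmi and Lubich [GL11] introduced a continuous analogue, and rank-one flows of this kind converge locally to optimizers with a definite Hessian [GLS23]. Such results do not settle the stability of the full step (1.1), which can overshoot. Kressner and Vandereycken [KV14] proved local superlinear convergence of a subspace method that solves a projected pseudospectral problem at each step. Ahmed and Mengi [AM25] proposed iterations using singular vectors and described their fixed points. To our knowledge, neither the exact rate of (1.1) nor the answers to the two questions above are known.

We obtain the following results, none of which restricts the size of ε.

1. The factor $r$ can be replaced by an exact factor $r_*\le(2\varrho^2-1)\varepsilon/\sigma_{n-1}(A-\lambda I)$, and this bound is sharp. If $\sigma_n(A-\lambda I)=\varepsilon$ is simple, then $r_*<1$ exactly when both pure second derivatives of $\sigma_n(A-zI)^2$ are positive at $\lambda$ (Theorem 3.2).
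2. The conjecture is true, with "attractive" meaning asymptotically stable (Theorem 4.2).
3. A safeguarded form of PSA1 converges to a fixed point from every $L_0$ with $\alpha(A+\varepsilon L_0)>\alpha(A)$, with no simplicity assumptions (Theorem 5.1). With nonincreasing steps and for almost all data, the limit is locally rightmost and convergence is linear (Theorem 5.2).
4. Some safeguard is necessary. The unique rightmost point can be unstable for PSA0, and PSA1 can fail to converge from its prescribed starting point (section 6).

Section 2 collects the tools. Sections 3–6 prove these results in order.

## 2. Basic results and definitions

The set $\mathcal M$ is a compact real analytic manifold of dimension $N=4n-3$. We use the inner product $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}(X^*Y)$, with norm $\|\cdot\|_F$. In a factorization $L=uv^*\in\mathcal M$, both vectors have unit norm. The letters $c,C$ denote positive constants that may change from line to line. Put
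$$f(L)=\alpha(A+\varepsilon L),\qquad K(z)=\varepsilon(zI-A)^{-1},\qquad h_L(z)=v^*K(z)u .$$
The function $f$ is continuous, and for $z\notin\Lambda(A)$,
$$\det(zI-A-\varepsilon L)=(1-h_L(z))\det(zI-A).\tag{2.1}$$
If such a $z$ is an eigenvalue of $A+\varepsilon L$, its unit eigenvectors satisfy
$$x=(v^*x)K(z)u,\qquad y=(u^*y)K(z)^*v,\qquad y^*x=-\varepsilon h_L'(z)\,y^*Lx,\tag{2.2}$$
where the last identity uses $K'=-K^2/\varepsilon$. Thus $x,y$ are unique up to phase, and $y^*Lx\ne0$. The number
$$\nu(L,z)=\operatorname{Re}\big[(x^*y)(y^*Lx)\big]=-\varepsilon|y^*Lx|^2\operatorname{Re}h_L'(z)$$
does not depend on the phases and is continuous in $(L,z)$. If it is positive, then $z$ is simple.

**Lemma 2.1.** *Let $z$ be a rightmost eigenvalue of $A+\varepsilon L$ with $\operatorname{Re}z>\alpha(A)$. If $f(e^{i\theta}L)\le f(L)$ for all real $\theta$, then $\nu(L,z)>0$.*

*Proof.* By (2.1), $|h_L|\neq1$ on the open half-plane to the right of $z$. Since $h_L$ vanishes at infinity, $|h_L|<1$ there. Write $\log h_L(z+\zeta)=\beta\zeta^m+O(\zeta^{m+1})$ with $\beta\ne0$. Then $\operatorname{Re}(\beta\zeta^m)\le0$ whenever $\operatorname{Re}\zeta>0$. This forces $m=1$ and $h_L'(z)=\beta<0$. ∎

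**Definition 2.2.** A matrix $L_*=uv^*\in\mathcal M$ is a *fixed point*, with eigenvalue $\lambda$, if $\lambda$ is a simple rightmost eigenvalue of $A+\varepsilon L_*$ with RP-compatible right and left eigenvectors $v,u$. It is *dominant* if there is no other rightmost eigenvalue. It is *attractive* if, for each neighborhood $U$ of $L_*$, PSA0 stays in $U$ and converges to $L_*$ from every sufficiently close $L_0\in\mathcal M$ of positive trace. Ties between rightmost eigenvalues may be broken by any rule.

At a fixed point, $K(\lambda)$ exists. Indeed, $(\lambda I-A)v=\varepsilon u$ and $(\lambda I-A)^*u=\varepsilon v$, while $\lambda I-A-\varepsilon L_*$ has rank $n-1$, so the other singular values of $\lambda I-A$ are nonzero. We fix a singular value decomposition and the notation
$$K(\lambda)=vu^*+\sum_{j=1}^{n-1}s_jv_ju_j^*,\qquad s=\max_j s_j,\qquad \varrho=\frac1{u^*v},\qquad p_j=u_j^*v,\qquad q_j=v_j^*u.\tag{2.3}$$
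Then $\|p\|^2=\|q\|^2=1-\varrho^{-2}$. If $s\le1$, we have a *boundary* fixed point: $\sigma_n(A-\lambda I)=\varepsilon$ and $s=\varepsilon/\sigma_{n-1}(A-\lambda I)$. If $s>1$, the fixed point is *internal*.

Dominance is implicit in the local analysis of [GO11], and it is automatic when $\operatorname{Re}\lambda=\alpha_\varepsilon(A)$. In that case any rightmost eigenvalue $\lambda'$ satisfies $\|K(\lambda')\|\le1=v^*K(\lambda')u$. Hence $K(\lambda')u=v$, and so $\lambda'=\lambda$.

For $L$ near $L_*$, let $z(L)$ be the eigenvalue of $A+\varepsilon L$ near $\lambda$, and let $T(L)=yx^*$ be formed from its RP-compatible eigenvectors. Both maps are real analytic, because $T(L)$ is the normalized adjoint of the eigenprojection.

If $L_k$ and the matrix $yx^*$ in (1.1) are both close to $L_*$, then
$$z_k=\frac{y^*(A+\varepsilon L_k)x}{y^*x}\tag{2.4}$$
is close to $\lambda$, so $yx^*=T(L_k)$. Moreover, $T(L)$ always has positive trace. An attractive fixed point, dominant or not, is therefore asymptotically stable for $T$.

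The next lemma is a discrete form of the gradient structure used in [GL11, GLS23]. Call an analytic chart $w\mapsto L(w)$ *normalized* if $L(0)=L_*$ and its derivative at $0$ is an isometry. We keep the letter $T$ for the map in coordinates, and set
$$J=T'(0),\qquad \varphi(w)=\frac{\operatorname{Re}\big(z(L(w))-\lambda\big)}{\varepsilon\varrho}.$$

**Lemma 2.3.** *In every normalized chart,*
$$T(w)=w+G(w)\nabla\varphi(w),$$
*where $G$ is analytic, $G(0)=I$ and $G-G^T=O(\|\nabla\varphi\|)$. In particular, $\nabla^2\varphi(0)=J-I$.*

*Proof.* The derivative formula for a simple eigenvalue and the identity $\langle\partial_iL,L\rangle=0$ give
$$\partial_i\varphi(w)=\frac{\langle\partial_iL(w),\,L(T(w))-L(w)\rangle}{\varrho\,y^*x}.$$
Thus $\nabla\varphi(w)=M(w)(T(w)-w)$, where
$$M_{ij}(w)=\frac1{\varrho\,y^*x}\int_0^1\big\langle\partial_iL(w),\,\partial_jL\big(w+t(T(w)-w)\big)\big\rangle\,dt .$$
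We have $M(0)=I$ and $M-M^T=O(\|T(w)-w\|)$. Take $G=M^{-1}$. ∎

## 3. Local error analysis

In a basis of singular vectors, the derivative of the iteration has a simple form. For $\theta\in\mathbb R$, $a=\sum a_ju_j$ and $b=\sum b_jv_j$, use the chart
$$L(\theta,a,b)=e^{i\theta}\frac{(u+a)(v+b)^*}{\|u+a\|\,\|v+b\|}.$$
Its derivative at $0$ is $i\theta uv^*+av^*+ub^*$, so it is normalized. Regard the coefficient pairs $(a,b)$ as real vectors, and define
$$S(a,b)=\big((s_jb_j)_j,(s_ja_j)_j\big),\qquad g=\varrho\,(-ip,\ iq).$$
The operator $S$ is symmetric with eigenvalues $\pm s_j$, and $\|g\|^2=2\varrho^2-2$.

**Lemma 3.1.** *At every fixed point,*
$$J=\begin{pmatrix}g^TSg&g^TS\\ Sg&S\end{pmatrix}=\begin{pmatrix}g&I\end{pmatrix}^TS\begin{pmatrix}g&I\end{pmatrix}.\tag{3.1}$$

*Proof.* We compute to first order, with $K=K(\lambda)$ and $z(L)=\lambda+\varepsilon\zeta$. The equation $h_L(z)=1$ reads
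$$e^{i\theta}(v+b)^*(K-\zeta K^2)(u+a)=1.$$
Since $Ku=v$ and $K^*v=u$, it gives $\zeta=i\varrho\theta$. By (2.2), the right and left eigenvectors are multiples of $v+Ka-\zeta Kv$ and $u+K^*b-\bar\zeta K^*u$. Hence the coordinates of $T(L)$ satisfy
$$a_j^+=s_j(b_j+i\varrho\theta q_j),\qquad b_j^+=s_j(a_j-i\varrho\theta p_j).$$
That is, $(a^+,b^+)=S\big((a,b)+\theta g\big)$. Finally, the trace of $T(L)$ is real, so
$$\theta^+=-\varrho\operatorname{Im}\sum_j(\bar p_ja_j^+-\bar q_jb_j^+)=g^T(a^+,b^+).\qquad∎$$

For real $\mu$ with $|\mu|>s$, define
$$\Phi(\mu)=g^TS(\mu I-S)^{-1}g=\frac{\varrho^2}{2}\sum_{j=1}^{n-1}s_j\left(\frac{|p_j-q_j|^2}{\mu-s_j}-\frac{|p_j+q_j|^2}{\mu+s_j}\right).$$
Also let $\psi(\xi,\eta)=\sigma_n(A-(\xi+i\eta)I)^2$.

**Theorem 3.2.** *Let $L_*$ be a fixed point, for any $\varepsilon>0$, and put*
$$r_*=\max\Big(\{s\}\cup\{|\mu|:\ |\mu|>s,\ \Phi(\mu)=1\}\Big).$$

(a) *If $r_*>1$, then $L_*$ is not attractive. If $r_*<1$ and $L_*$ is dominant, then it is attractive, and near $L_*$ the iterates of PSA0 satisfy $z_k-\lambda=O(\|L_k-L_*\|_F)$ and*
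$$\|L_{k+1}-L_*\|_F\le r_*\|L_k-L_*\|_F+O(\|L_k-L_*\|_F^2).$$
*In that case the supremum of $\limsup_k\|L_k-L_*\|_F^{1/k}$ over the runs converging to $L_*$ equals $r_*$.*

(b) *We have $s\le r_*\le(2\varrho^2-1)s$. For all $\varrho\ge1$ and $s\in(0,1)$, the upper bound is attained at a dominant fixed point of a real $2\times2$ matrix.*

(c) *Suppose that $s<1$. Then $r_*$ is less than, equal to or greater than one according as*
$$\min\{\psi_{\xi\xi}(\lambda),\ \psi_{\eta\eta}(\lambda)\}$$
*is positive, zero or negative. Moreover, $J\preceq I$ if and only if $\psi_{\eta\eta}(\lambda)\ge0$.*

*Proof.* The matrix $J$ is symmetric and has $S$ as a principal submatrix, so $\|J\|\ge s$. For $|\mu|>s$, the Schur complement of $\mu I-S$ in $\mu I-J$ is
$$\mu-g^TSg-g^TS(\mu I-S)^{-1}Sg=\mu\,(1-\Phi(\mu)).\tag{3.2}$$
Therefore $r_*$ is both the norm and the spectral radius of $J$.

(a) A fixed point of a smooth map is unstable if the derivative has spectral radius greater than one. If $L_*$ is dominant, PSA0 agrees with $T$ near $L_*$, and Taylor's theorem gives the estimates. The last assertion is the linear convergence theorem [OR70, 10.1.4]: when the spectral radius of the derivative is less than one, it equals the worst root-convergence factor.

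(b) By (3.1), $\|J\|\le(1+\|g\|^2)s=(2\varrho^2-1)s$. For equality, let $\cos\beta=1/\varrho$ and
$$A=-\varepsilon\begin{pmatrix}\cos\beta&-s^{-1}\sin\beta\\ \sin\beta&s^{-1}\cos\beta\end{pmatrix},\qquad u=\begin{pmatrix}\cos\beta\\ \sin\beta\end{pmatrix},\qquad v=\begin{pmatrix}1\\0\end{pmatrix}.$$
The eigenvalues of $A+\varepsilon uv^*$ are $\lambda=0$ and $-\varepsilon/(\varrho s)$, and $uv^*$ is a dominant fixed point. Here $q_1=-p_1=\sin\beta$, so $\Phi(\mu)=2s(\varrho^2-1)/(\mu-s)$ and $r_*=(2\varrho^2-1)s$.

(c) The Hermitian matrix
$$\begin{pmatrix}0&\lambda I-A\\(\lambda I-A)^*&0\end{pmatrix}$$
has eigenvectors $(u,\pm v)/\sqrt2$ and $(u_j,\pm v_j)/\sqrt2$, with eigenvalues $\pm\varepsilon$ and $\pm\varepsilon/s_j$. Replace $\lambda$ by $\lambda+\zeta$, expand the simple eigenvalue ε to second order, and square. The result is
$$\psi(\lambda+\zeta)=\varepsilon^2+\frac{2\varepsilon}{\varrho}\operatorname{Re}\zeta+\frac{|\zeta|^2}{\varrho^2}+\frac12\sum_js_j\left(\frac{|\zeta p_j-\bar\zeta q_j|^2}{1+s_j}-\frac{|\zeta p_j+\bar\zeta q_j|^2}{1-s_j}\right)+O(|\zeta|^3).$$
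Taking $\zeta$ real and then imaginary, we obtain at $\lambda$
$$\psi_\xi=\frac{2\varepsilon}\varrho,\qquad \psi_\eta=0,\qquad \frac{\varrho^2}2\psi_{\xi\xi}=1-\Phi(-1),\qquad \frac{\varrho^2}2\psi_{\eta\eta}=1-\Phi(1).\tag{3.3}$$
The blocks $I\pm S$ are positive definite. By (3.2), the smallest eigenvalue of $I+J$ has the sign of $\psi_{\xi\xi}$, and that of $I-J$ has the sign of $\psi_{\eta\eta}$. ∎

At a boundary fixed point, part (b) gives $r_*<r/2$. At an internal one it gives $r_*>1$, which proves the instability observed in [GO11, Figure 4.1]. In part (c), the vertical condition says that $\partial\Lambda_\varepsilon(A)$ has positive curvature at $\lambda$. The horizontal condition is related to the growth of the pseudospectrum with ε.

**Corollary 3.3.** *Let $L_*$ be a fixed point with $s<1$ and $\psi_{\eta\eta}(\lambda)>0$, and continue the locally rightmost point $\lambda$ as ε varies. If $\operatorname{Re}\lambda$ has a negative second derivative with respect to $\varepsilon^2$, then $r_*<1$.*

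*Proof.* Let $m(\xi)$ be the local minimum of $\psi(\xi,\cdot)$. Then $m(\operatorname{Re}\lambda)=\varepsilon^2$ and $m'>0$. The hypothesis on the inverse of $m$ gives $0<m''=\psi_{\xi\xi}-\psi_{\xi\eta}^2/\psi_{\eta\eta}$. Hence $\psi_{\xi\xi}>0$. ∎

We can also treat defective eigenvalues, to which [GO11, Theorem 5.7] does not apply.

**Corollary 3.4.** *Let $\lambda_0$ be an eigenvalue of $A$ with a single Jordan block, of size $m$. Along any family of fixed points with $\lambda\to\lambda_0$ as $\varepsilon\to0$, we have $r_*\to1-1/m$.*

*Proof.* Near $\lambda_0$, the singular value $\sigma_{n-1}(A-zI)$ stays away from zero. Hence $s=O(\varepsilon)$, and $\psi=|\det(A-zI)|^2/\prod_{j<n}\sigma_j^2=|z-\lambda_0|^{2m}W(z)$ with $W$ smooth and positive.

Put $\delta=|\lambda-\lambda_0|$. Since $\psi_\eta=0<\psi_\xi$ at $\lambda$, we have $\arg(\lambda-\lambda_0)\to0$. Consequently
$$\psi_{\eta\eta}\sim2mW\delta^{2m-2},\qquad \varrho^2=4\psi/\psi_\xi^2\sim\delta^{2-2m}/(m^2W).$$
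By (3.3), $\Phi(1)\to1-1/m$. Also $\varrho s=O(\delta)$, so $S$ and $Sg$ tend to zero. By (3.2), $g^TSg\to1-1/m$, and (3.1) gives the result. ∎

## 4. Attractive fixed points of the iteration

Linearization does not decide the conjecture when $r_*=1$. If $J$ has both eigenvalues $1$ and $-1$, the real part need not increase along the iteration, so it cannot serve as a Lyapunov function. Instead we construct orbits that follow an approximately invariant curve away from the fixed point. Proving instability by formal asymptotic solutions is a classical method for differential equations [KF13]. Here the symmetry in Lemma 2.3 controls the transverse directions.

Suppose that $J\preceq I$. Let $E=\ker(J-I)$ and write $w=(w_0,w_1)\in E\oplus E^\perp$. The restriction $H$ of $\nabla^2\varphi(0)=J-I$ to $E^\perp$ is negative definite. By the implicit function theorem, $\varphi(w_0,\cdot)$ has a unique local maximizer near $0$, analytic in $w_0$ and of size $O(\|w_0\|^2)$. Subtracting it from $w_1$ gives a normalized chart in which, near $0$,
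$$\varphi(w_0,w_1)\le\varphi(w_0,0).\tag{4.1}$$
If $\varphi(\cdot,0)$ is not identically zero, let $P$ be its lowest nonzero homogeneous Taylor term. Its degree is at least three.

**Lemma 4.1.** *If $J\preceq I$ and $P$ takes a positive value, then $0$ is not a Lyapunov stable fixed point of $T$.*

*Proof.* Let $\deg P=m+1$, so that $m\ge2$. By Lemma 2.3 and (4.1),
$$T(w)-w=(\nabla P(w_0),\,Hw_1)+O(\|w_0\|^{m+1}+\|w\|\|w_1\|).\tag{4.2}$$
Let $e$ maximize $P$ on the unit sphere of $E$. Then $\nabla P(e)=\kappa e$ with $\kappa>0$. The subspace $E'=E\cap e^\perp$ is invariant under $\nabla^2P(e)$, and $\nabla^2P(e)\preceq\kappa I$ on it.

*Step 1: an approximately invariant curve.* With $b_j\in E'$ and $b_j'\in E^\perp$, put
$$\Gamma(\tau)=\Big(\tau e+\sum_{j=2}^{m+N}b_j\tau^j,\ \sum_{j=2}^{m+N}b_j'\tau^{j+m-1}\Big),\qquad \omega(\tau)=e^TT(\Gamma(\tau))=\tau+\kappa\tau^m+O(\tau^{m+1}).$$
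The residual $T(\Gamma(\tau))-\Gamma(\omega(\tau))$ is orthogonal to $e$, and it is $O(\tau^{m+1})$ by (4.2). Its coefficient of $\tau^{j+m-1}$ equals
$$\big((\nabla^2P(e)-j\kappa I)b_j,\ Hb_j'\big)$$
plus terms depending only on the $b_i,b_i'$ with $i<j$. Both operators are invertible for $j\ge2$. We can therefore choose the coefficients successively so that
$$T(\Gamma(\tau))=\Gamma(\omega(\tau))+O(\tau^{2m+N}).\tag{4.3}$$

*Step 2: diagonalization along the curve.* On $\Gamma$ we have $\nabla\varphi=O(\tau^m)$. With $G_0=(G+G^T)/2$, Lemma 2.3 gives
$$T'(\Gamma(\tau))=I+G_0\nabla^2\varphi+O(\tau^m).$$
The matrix $G_0\nabla^2\varphi$ is analytically similar to the symmetric matrix $G_0^{1/2}\nabla^2\varphi\,G_0^{1/2}$. By Rellich's theorem, a symmetric matrix depending analytically on one real parameter has analytic eigenvalues and orthonormal eigenvectors [Kat95, section II.6]. Thus
$$T'(\Gamma(\tau))=Q(\tau)\operatorname{diag}(\mu_i(\tau))Q(\tau)^{-1}+O(\tau^m),$$
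with $Q$, $Q^{-1}$ and the $\mu_i$ real and analytic near $0$.

Let $\ell\in\{m,\dots,m+N\}$. For small $\tau>0$ and $\chi\in[-1,1]^N$, define $\chi^+$ by
$$T\big(\Gamma(\tau)+\tau^\ell Q(\tau)\chi\big)=\Gamma(\omega)+\omega^\ell Q(\omega)\chi^+,\qquad\omega=\omega(\tau).$$
Taylor's theorem, (4.3) and $Q(\omega)-Q(\tau)=O(\tau^m)$ give
$$\chi_i^+=\beta_i(\tau)\chi_i+R_i(\tau,\chi),\qquad \beta_i=(\tau/\omega)^\ell\mu_i,\qquad R_i=O(\tau^m),\tag{4.4}$$
uniformly in $\chi$.

If $|\mu_i(0)|=1$, then $\log|\beta_i|=\log|\mu_i|-\ell\kappa\tau^{m-1}+O(\tau^m)$. The coefficient of $\tau^{m-1}$ vanishes for at most one $\ell$. There are $N+1$ choices of $\ell$, so we can make it nonzero for all such $i$. Then, on some interval $(0,\bar\tau]$, every function $|\beta_i|-1$ has a fixed nonzero sign and
$$|R_i(\tau,\chi)|\le\big||\beta_i(\tau)|-1\big|.\tag{4.5}$$
This conclusion is immediate for the indices with $|\mu_i(0)|\ne1$.

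*Step 3: an escaping orbit.* Fix a sufficiently small $\bar\tau$. Given $\tau_0\in(0,\bar\tau)$, put $\tau_{k+1}=\omega(\tau_k)$, and let $\tau_{k_1}$ be the last term before this increasing sequence leaves $(0,\bar\tau]$. Then $\tau_{k_1}\ge\bar\tau/2$.

Define a continuous map on sequences $(\chi^0,\dots,\chi^{k_1})$ in $[-1,1]^N$ by the following rules, for $0\le k<k_1$:
$$\begin{aligned}
&\tilde\chi_i^0=0,&&\tilde\chi_i^{k+1}=\beta_i(\tau_k)\chi_i^k+R_i(\tau_k,\chi^k)&&\text{if }|\beta_i|<1,\\
&\tilde\chi_i^{k_1}=0,&&\tilde\chi_i^{k}=\big(\chi_i^{k+1}-R_i(\tau_k,\chi^k)\big)/\beta_i(\tau_k)&&\text{if }|\beta_i|>1.
\end{aligned}$$
By (4.5), this maps a cube into itself. Brouwer's theorem gives a sequence satisfying (4.4) at every step, so $\Gamma(\tau_k)+\tau_k^\ell Q(\tau_k)\chi^k$ is an orbit of $T$. It starts at distance $O(\tau_0)$ from $0$ and reaches distance at least $\bar\tau/4$. Since $\tau_0$ is arbitrary, $0$ is unstable. ∎

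**Theorem 4.2.** *Let $A$ and $\varepsilon>0$ be arbitrary. If $L_*$ is an attractive fixed point of PSA0, then its eigenvalue $\lambda$ is a locally rightmost point of $\Lambda_\varepsilon(A)$, and*
$$\varepsilon=\sigma_n(A-\lambda I)<\sigma_{n-1}(A-\lambda I).$$

*Proof.* By Theorem 3.2, $s\le r_*\le1$. In particular $J\preceq I$, and we use the chart (4.1).

Suppose that $s=1$, say $s_1=1$. Put
$$u(t)=u\cos t+u_1\sin t,\qquad v(t)=v\cos t+v_1\sin t,\qquad L^t=u(t)v(t)^*.$$
For small $t$ we have $z(L^t)=\lambda$, with right and left eigenvectors $v(t),u(t)$. Hence $T(L^t)=e^{i\theta(t)}L^t$, where $\theta(t)=\arg(u(t)^*v(t))$.

The imaginary part of $u(t)^*v(t)$ is a linear combination of $\sin t\cos t$ and $\sin^2t$. It is not identically zero, because an asymptotically stable fixed point is isolated. Thus $|\theta(t)|\ge ct^2$ for small $t$.

Let $w^t$ be the coordinate of $L^t$. Then $\varphi(w^t)=0$, and Lemma 2.3 gives $\|\nabla\varphi(w^t)\|\ge ct^2$. Adding a small fixed multiple of $\nabla\varphi(w^t)$ to $w^t$ produces a point of norm $O(t)$ where $\varphi\ge ct^4$. By (4.1), there are such points in $E$.

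It follows that $P$ exists and has degree three or four. In degree three it takes a positive value because it is odd. In degree four it is at least $ct^4-O(|t|^5)$ at those points. Both cases contradict Lemma 4.1, so $s<1$.

Now suppose that $\lambda$ is not locally rightmost. Since $\psi_\xi(\lambda)>0$, there are points $z^j\to\lambda$ with $\operatorname{Re}z^j>\operatorname{Re}\lambda$ and $\sigma_n(A-z^jI)=\varepsilon$. This singular value is simple, so its singular vectors give matrices $L^j\to L_*$ with $z(L^j)=z^j$. By (4.1), $\varphi(\cdot,0)$ takes positive values arbitrarily near $0$.

Since $I-S$ is positive definite, (3.1) gives $\dim E\le1$. Hence $E$ is a line, and $P$ is positive on one side of it. This again contradicts Lemma 4.1. ∎

Simplicity of the smallest singular value, which is assumed in [GO11, Assumption 2.1], is thus a consequence of attractivity.

## 5. A variant that guarantees convergence

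We keep the search path of PSA1 and make three changes. We fix the common phase of the eigenvectors, and we impose Armijo's sufficient increase condition. When $\nu$ is too small, we search over the phase of $L_k$ instead. This last device keeps the iteration away from multiple eigenvalues and from points where the search path ceases to ascend. As in [GO11], only rightmost eigenvalues and eigenvectors of rank-one perturbations of $A$ are needed.

**Algorithm PSA2.** Choose $\gamma\in(0,1)$, $\nu_0>0$ and $L_0\in\mathcal M$ with $f(L_0)>\alpha(A)$. Set $j=1$. For $k=0,1,\dots$, write $L_k=uv^*$, and let $z_k$ be any rightmost eigenvalue of $A+\varepsilon L_k$, with unit eigenvectors $x,y$.

1. If $\nu(L_k,z_k)\le\nu_0/j$, increase $j$ by one and let $L_{k+1}$ maximize $f$ among the matrices $e^{2\pi il/j}L_k$, $0\le l<j$.
2. Otherwise, choose the phases so that $y^*x>0$ and $u^*y+v^*x>0$. Put $d_k=\|yx^*-L_k\|_F$, and stop if $d_k=0$. Define
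$$L_k(t)=\frac{((1-t)u+ty)\,((1-t)v+tx)^*}{\|(1-t)u+ty\|\,\|(1-t)v+tx\|},\qquad D_k=\frac{\varepsilon\,(u^*y+v^*x)}{2\,y^*x}\,d_k^2 .$$
Starting from a trial value, halve $t$ zero or more times until $f(L_k(t))\ge f(L_k)+\gamma tD_k$. Set $L_{k+1}=L_k(t)$.

Under the *reset rule*, the trial value is always $1$, so the step (1.1) is tried first. Under the *carry-over rule*, it is the last accepted value, initially some $t_0\in(0,1]$. If the algorithm stops, we continue the sequences as constants. An admissible start is $L_0=x_0x_0^*$, where $x_0$ is a unit eigenvector for a rightmost eigenvalue of $A$.

We use the Łojasiewicz inequality: if $\varphi$ is real analytic near $0$ and $\varphi(0)=0$, then for some $\vartheta\in[1/2,1)$,
$$|\varphi(w)|^\vartheta\le C\|\nabla\varphi(w)\|\quad\text{near }0.\tag{5.1}$$
The way it is applied to bound the length of the iteration follows [AMA05].

**Theorem 5.1.** *Let $A$ and $\varepsilon>0$ be arbitrary, and run PSA2 with either rule from any $L_0$ with $f(L_0)>\alpha(A)$.*

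(a) *The algorithm is well defined and executes step 1 only finitely often. The matrices $L_k$ converge to a fixed point $L_*$, the $z_k$ converge to its eigenvalue $\lambda$, and $\operatorname{Re}(\lambda-z_k)=O(1/k)$.*

(b) *The convergence of $L_k$ and $z_k$ is R-linear if*
$$\operatorname{Re}(\lambda-z)\ge c|z-\lambda|^2\quad\text{for all }z\in\Lambda_\varepsilon(A)\text{ near }\lambda.\tag{5.2}$$
*The singular value $\sigma_n(A-\lambda I)$ need not be simple.*

(c) *There is $\beta<\alpha_\varepsilon(A)$, depending only on $A$ and ε, such that $\operatorname{Re}\lambda=\alpha_\varepsilon(A)$ whenever some iterate has $f(L_k)>\beta$.*

*Proof.* Neither step decreases $f$, so $z_k\notin\Lambda(A)$ and $\nu$ is defined.

*The line search.* In step 2, $z_k$ is simple. Arrange $y^*x>0$, and put $a=u^*y$ and $b=v^*x$. Then $\operatorname{Re}(\bar ab)\ge\nu>0$. Hence $a+b\ne0$, and a common phase change makes $a+b>0$.

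Since $(a+b)\operatorname{Re}a=|a|^2+\operatorname{Re}(\bar ab)$, we have $\operatorname{Re}a>0$, and likewise $\operatorname{Re}b>0$. Both norms in the definition of $L_k(t)$ are therefore at least $1/\sqrt2$. Furthermore,
$$d_k^2=2-2\operatorname{Re}(\bar ab),\qquad a+b\ge2\sqrt{\operatorname{Re}(\bar ab)}\ge2\operatorname{Re}(\bar ab).$$
Thus $\|y-u\|^2+\|x-v\|^2=4-2(a+b)\le2d_k^2$. For $t\in[0,1]$, it follows that
$$\|L_k'(t)\|_F\le Cd_k,\qquad\|L_k''(t)\|_F\le Cd_k^2,\qquad D_k\ge\varepsilon\,\nu(L_k,z_k)\,d_k^2.\tag{5.3}$$

Differentiation gives $L_k'(0)=(y-u\operatorname{Re}a)v^*+u(x-v\operatorname{Re}b)^*$, so
$$\operatorname{Re}\,y^*L_k'(0)x=(a+b)(1-\operatorname{Re}(\bar ab)).$$
Hence $D_k$ is the derivative at $t=0$ of the real part of the eigenvalue that continues $z_k$. Since $D_k>0$, the halving terminates.

*Step 1 occurs finitely often.* Otherwise $j\to\infty$, and the pairs $(L_k,z_k)$ at which it occurs have a cluster point $(L,z)$ with $\nu(L,z)\le0$. We have $\operatorname{Re}z=f(L)=\lim f(L_k)$. The grids of phases become dense, so continuity gives $f(e^{i\theta}L)\le f(L)$ for all $\theta$. This contradicts Lemma 2.1.

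*Sufficient increase.* For some $\nu_1>0$, all late iterates therefore lie in the compact set
$$\{(L,z):\ z\in\Lambda(A+\varepsilon L),\ \operatorname{Re}z\ge f(L_0),\ \nu(L,z)\ge\nu_1\}.$$
The eigenvalues in this set are simple. They continue to balls of a uniform radius, with uniformly bounded first and second derivatives. By (5.3),
$$f(L_k(t))\ge f(L_k)+tD_k-Ct^2d_k^2$$
on an interval $[0,\bar t\,]$ independent of $k$. So the accepted values of $t$ are bounded away from zero, and for large $k$,
$$f(L_{k+1})-f(L_k)\ge cd_k^2,\qquad\|L_{k+1}-L_k\|_F\le Cd_k.\tag{5.4}$$
In particular $d_k\to0$, and every cluster point $(L_*,\lambda)$ is a fixed point with its eigenvalue.

*Convergence.* Fix such a cluster point and put $e_k=\operatorname{Re}(\lambda-z_k)$, which decreases to $0$. We may assume that the algorithm does not stop, so $e_k>0$. There is a ball about $L_*$ such that, when $k$ is large and $L_k$ is in the ball, (2.4) gives $z_k=z(L_k)$, and (5.1) with Lemma 2.3 gives $e_k^\vartheta\le Cd_k$. For these $k$, concavity and (5.4) yield
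$$e_k^{1-\vartheta}-e_{k+1}^{1-\vartheta}\ge(1-\vartheta)e_k^{-\vartheta}(e_k-e_{k+1})\ge c\|L_{k+1}-L_k\|_F .$$
Sum this from a large index at which $L_k$ is very close to $L_*$. The iterates then never leave the ball, and their path has finite length. Therefore $L_k\to L_*$ and $z_k\to\lambda$, with
$$\|L_k-L_*\|_F\le Ce_k^{1-\vartheta},\qquad e_{k+1}\le e_k-ce_k^{2\vartheta}.\tag{5.5}$$
As $2\vartheta<2$, eventually $1/e_{k+1}\ge1/e_k+c$. This proves (a).

(b) By (5.5), it suffices to prove (5.1) with $\vartheta=1/2$. We first establish quadratic growth; for the general relation between these properties, see [RB25].

Let $L=uv^*$ be near $L_*$, and put $z=z(L)$ and $e=\operatorname{Re}(\lambda-z)\ge0$. By (5.2), $|z-\lambda|=O(\sqrt e)$. Also $\|K(z+e)\|\le1$, since otherwise $\Lambda_\varepsilon(A)$ would contain nearby points to the right of $\lambda$. So $\|K(z)\|\le1+Ce$. Because $v^*K(z)u=1$,
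$$\|K(z)u-v\|^2=\|K(z)u\|^2-1=O(e),$$
and similarly $\|K(z)^*v-u\|^2=O(e)$. Thus $(u,v)$ is within $O(\sqrt e)$ of the linear space
$$\{(\tilde u,\tilde v):\ K(\lambda)\tilde u=\tilde v,\ K(\lambda)^*\tilde v=\tilde u\}.$$
Its elements satisfy $\|\tilde u\|=\|\tilde v\|$. Normalizing gives $\tilde L\in\mathcal M$ with $z(\tilde L)=\lambda$ and $\|\tilde L-L\|_F=O(\sqrt e)$.

Let $w,\tilde w$ be the coordinates of $L,\tilde L$. Since $\varphi\le0$ near $0$ and $\varphi(\tilde w)=0$, we have $\nabla\varphi(\tilde w)=0$. The trapezoidal rule gives
$$\frac e{\varepsilon\varrho}=\varphi(\tilde w)-\varphi(w)=\tfrac12\nabla\varphi(w)^T(\tilde w-w)+O(e^{3/2}).$$
Hence $\sqrt e\le C\|\nabla\varphi(w)\|$, as required.

(c) Otherwise there are fixed points $L^j$ whose eigenvalues satisfy $\operatorname{Re}\lambda^j<\alpha_\varepsilon(A)$ and $\operatorname{Re}\lambda^j\to\alpha_\varepsilon(A)$. A subsequence of $(L^j,\lambda^j)$ converges to a pair $(L,\lambda')$, where $L$ maximizes $f$. By Lemma 2.1, $\lambda'$ is simple, so $L$ is a fixed point by continuity. In a normalized chart at $L$, the $L^j$ satisfy $\nabla\varphi=0$ and $\varphi\ne0$. This contradicts (5.1). ∎

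The safeguards preserve the fast local rate of PSA0. With $\Delta=T(w)-w$, Lemma 2.3 gives
$$\varphi(T(w))-\varphi(w)=\tfrac12\Delta^T(I+J)\Delta+o(\|\Delta\|^2),$$
while $D_k\sim\varepsilon\varrho\|\Delta\|^2$. So if $r_*<1-2\gamma$ at the limit, the reset rule eventually accepts every full step.

For the carry-over rule we can identify the limit for almost all data. The first part of the next proof adapts the saddle-avoidance argument of Muşat and Boumal [MB25].

**Theorem 5.2.** *Fix $\varepsilon>0$ and use the carry-over rule. For every $A$, every $t_0$ outside a countable set and almost every admissible $L_0\in\mathcal M$, the limit of PSA2 is a boundary fixed point with $J\preceq I$. For almost every $A\in\mathbb C^{n\times n}$, each such limit gives a locally rightmost point, and convergence is R-linear.*

*Proof.* Let $\mathcal N$ consist of the pairs $(L,z)$ with $z\in\Lambda(A+\varepsilon L)$, $\operatorname{Re}z>\alpha(A)$ and $\nu(L,z)>0$. It is an analytic manifold with countably many components. The search path defines maps $F_t:\mathcal N\to\mathcal M$, jointly analytic in $(L,z)$ and $t\in[0,1]$. The map $F_0(L,z)=L$ is a local diffeomorphism.

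Fix a point in each component. The derivative of $F_t$ at that point is singular for only finitely many $t$. Exclude the countably many $t_0$ for which some $2^{-l}t_0$, $l\ge0$, is such a value. By analyticity, each $F_t$ that can occur is then a local diffeomorphism outside a null set. Its preimages of null sets are therefore null. The same holds for the countably many rotations in step 1.

In every run, the accepted $t$ is eventually constant, since it can only be halved and is bounded away from zero. By (5.3), $L_k(t)=(1-t)L_k+t\,yx^*+O(d_k^2)$. Thus the derivative of $F_t$ at a fixed point is $(1-t)I+tJ$. It has an eigenvalue greater than one unless $J\preceq I$.

By the center-stable manifold theorem, a fixed point with such an eigenvalue has a neighborhood in which the points whose orbits never leave form a null set ([HPS77, Theorem 5.1]; see [MB25, Theorem 5]). For each $t$, countably many of these neighborhoods cover all such fixed points. A run converging to one of them enters one of these null sets after finitely many steps. Its start therefore lies in a countable union of null sets. For all other starts $J\preceq I$, and then $s\le1$ by (3.1).

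For almost every $A$, the singular value $\sigma_n(A-zI)$ is simple for all $z$ [BLO03, section 2]. For such an $A$, apply Sard's theorem to the unit normal of the smooth curve $\{\psi=\varepsilon^2,\ \nabla\psi\ne0\}$. The normals at its points of zero curvature form a null set. Replacing $A$ by $e^{i\theta}A$ rotates the curve. Hence, by Fubini's theorem, for almost every $A$ no point with a horizontal normal has zero curvature.

For these matrices, $J\preceq I$ implies $s<1$ and, by Theorem 3.2(c), $\psi_{\eta\eta}(\lambda)>0$. Together with $\psi_\eta=0<\psi_\xi$, this gives (5.2). ∎

## 6. Examples: failure of the original algorithms

The first example shows that the horizontal condition in Theorem 3.2(c) can fail at a global maximizer. The converse of Theorem 4.2 is therefore false.

**Proposition 6.1.** *For $\varepsilon=1$ and*
$$A=\begin{pmatrix}-32&8&959\\0&-2&8\\0&0&-32\end{pmatrix},$$
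*the unique rightmost point of $\Lambda_\varepsilon(A)$ is $0$. The corresponding fixed point has $s<1<r_*$.*

*Proof.* The unit vectors $u=(1,8,32)^T/33$ and $v=(32,8,1)^T/33$ satisfy $-Av=u$ and $-A^Tu=v$. The nonzero entries of $K(z)$ are
$$\frac1{z+32},\qquad\frac1{z+2},\qquad\frac8{(z+32)(z+2)},\qquad\frac{959+64/(z+2)}{(z+32)^2}.$$
With $K=K(0)$, the matrix $K^TK$ is entrywise positive and has Perron vector $u$. So $\|K\|=1$ is a simple singular value.

For $\operatorname{Re}z\ge0$ and $z\neq0$, each listed entry is strictly smaller in modulus than at $0$, so $\|K(z)\|<1$. Thus $0$ is the unique rightmost point, and $L_*=uv^T$ is a fixed point with $s<1$.

For real $\xi$ near $0$ we have $\psi(\xi,0)\le h_{L_*}(\xi)^{-2}$, with equality at $0$. Now $u^Tv=128/1089$, and the $(2,2)$ entry of $K$ alone gives $u^TKv\ge32/1089$. Hence
$$\psi_{\xi\xi}(0)\le6(u^Tv)^2-4u^TKv\le\frac{128}{1089}\Big(\frac{768}{1089}-1\Big)<0.\qquad∎$$

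Examples of Gürbüzbalaban on which PSA0 cycles are mentioned in [GO11] as the motivation for PSA1. We now show that monotonicity does not prevent convergence to a cycle.

**Proposition 6.2.** *There are a real $5\times5$ matrix $A$ and an $\varepsilon>0$ for which PSA1, with its prescribed initialization, neither bisects nor breaks down, and $z_k$ has two distinct cluster points.*

*Proof.* Let $\delta>0$, $\varepsilon=\delta^4$ and
$$A=\begin{pmatrix}-\delta^{-1}&\delta^{-3}a^T&\frac25\delta^{-6}\\0&D&\delta^{-3}b\\0&0&-\delta^{-1}\end{pmatrix},\qquad D=\begin{pmatrix}-1&0&0\\0&-\frac34&1\\0&-1&-\frac34\end{pmatrix}.$$
Here $a=(\frac35,\delta\cos\theta_0,\delta\sin\theta_0)^T$ and $b=(1,\delta,0)^T$, with $\theta_0$ chosen below. Writing $R=(zI-D)^{-1}$ and $\kappa=(1+\delta z)^{-1}$, we have
$$K(z)=\begin{pmatrix}\delta^5\kappa&\delta^2\kappa\,a^TR&\kappa^2(\frac25+a^TRb)\\0&\delta^4R&\delta^2\kappa\,Rb\\0&0&\delta^5\kappa\end{pmatrix}.$$
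This extends analytically to $\delta=0$, where it equals $h(z)e_1e_5^T$ with $h(z)=\frac25+\frac{3}{5(z+1)}$.

*The start.* For small $\delta$, the rightmost eigenvalues of $A$ are $-\frac34\pm i$. The two choices give conjugate runs, so take $-\frac34-i$. The residue of $K$ there is $\frac12\delta^2e^{-i\theta_0}e_1e_5^T+O(\delta^3)$, and it is a positive multiple of the eigenprojection. Thus $L_0\to e^{i\theta_0}e_5e_1^T$ as $\delta\to0$.

*The rightmost eigenvalue.* Let $\theta_*=\arccos\frac34$ and $L^\circ=e^{i\theta_*}e_5e_1^T$. At $\delta=0$, the equation $h_L(z)=1$ reads $L_{51}h(z)=1$. For $L=L^\circ$ it has the simple root
$$z^\circ=-\tfrac58+\tfrac{15\sqrt7}{56}\,i .$$
This root continues analytically to $z_\delta(L)$ for $(\delta,L)$ near $(0,L^\circ)$.

By (2.1) and the argument principle, two other eigenvalues of $A+\varepsilon L$ tend to $-\frac34\pm i$. Since $h_L(\zeta/\delta)\to\frac25L_{51}(1+\zeta)^{-2}$ for $\zeta\ne0,-1$, the remaining two satisfy $\delta z\to-1\pm(\frac25L_{51})^{1/2}$. Their real parts tend to $-\infty$. These limits are uniform for $L$ near $L^\circ$. So $z_\delta(L)$ is simple and is the only rightmost eigenvalue.

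*The limiting map.* By (2.2), the step (1.1) produces the normalized adjoint of $-K(z)LK(z)/h_L'(z)$ at $z=z_\delta(L)$. Let $F_\delta(L)$ be its entrywise conjugate. This is analytic in $(\delta,L)$ near $(0,L^\circ)$. Using $-h'=\frac53(h-\frac25)^2$, we find
$$F_0(L)=e^{i\Theta}e_5e_1^T,\qquad\Theta=-2\arg(1-\tfrac25L_{51}).$$
On the circle $L=e^{i\theta}e_5e_1^T$, direct evaluation gives
$$\Theta(\theta_*)=\theta_*,\qquad\Theta'(\theta_*)=\tfrac12,\qquad \operatorname{Re}z_0(L)=-1+\frac{15\cos\theta-6}{29-20\cos\theta}.$$
The last expression has a negative derivative at $\theta_*$. Since $F_0$ maps into this circle, there are coordinates $(\tau,w)$ centered at $L^\circ$, with the circle as $\tau$-axis and $\tau=\theta_*-\theta$, in which $F_0'(0)=\operatorname{diag}(\frac12,0)$ and $\partial_\tau\operatorname{Re}z_0>0$.

*Monotonicity.* Choose a narrow cone $\mathcal C=\{\|w\|<c\tau\}$ and then a small closed ball $\mathcal B$ about $0$. For all sufficiently small $\delta$:

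- $F_\delta$ is a contraction of $\mathcal B$ into itself;
- at every point of $\mathcal B$, the derivative $F_\delta'$ maps $\mathcal C$ into $\mathcal C$;
- at every point of $\mathcal B$, the derivative of $\operatorname{Re}z_\delta$ is positive on $\mathcal C$.

Take $\theta_0$ slightly larger than $\theta_*$, and then $\delta$ small. We get $L_0\in\mathcal B$ and, in coordinates, $F_\delta(L_0)-L_0\in\mathcal C$. Integrating along segments and using convexity of $\mathcal C$, we see that all successive differences of the sequence $F_\delta^k(L_0)$ lie in $\mathcal C$. Hence $f(F_\delta^k(L_0))$ increases strictly. Also $f(L_0)>-\frac34=\alpha(A)$.

Since $A$ is real, the iterates of (1.1) are $F_\delta^k(L_0)$ for even $k$ and their conjugates for odd $k$. Conjugation does not change $f$, so PSA1 accepts every step. As $F_\delta^k(L_0)$ converges, the even and odd eigenvalue iterates converge to distinct points near $z^\circ$ and $\overline{z^\circ}$. ∎

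## 7. Conclusions

The local convergence factor of the Guglielmi–Overton iteration is the norm of the symmetric matrix (3.1). At a boundary fixed point with a simple smallest singular value, two second derivatives decide whether it is less than one. Every attractive fixed point gives a locally rightmost point. The original algorithms can fail to converge, whereas PSA2 converges to a fixed point for every matrix, every ε and every admissible start.

We do not claim that the limit is globally rightmost, except under the hypothesis of Theorem 5.1(c). Theorem 5.2 is proved only for the carry-over rule. Its extension to the reset rule, the analogous theory for the pseudospectral radius, and a numerical study of PSA2 remain to be done.
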